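# Trading training data for entanglement: a size-independent Lévy lemma for Haar-random isometric tensor networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum machine learning model with $T$ trainable gates generalizes from about $T\log T$ examples, and in the worst case this cannot be improved. Numerical experiments suggest that far fewer entangled examples suffice. We determine the exchange rate for random tensor network data. Our main result concerns states built from independent Haar-random isometries, each with at least $p$ entries. Every 1-Lipschitz function of such a state has tails $e^{-\Omega(p\varepsilon^2)}$, regardless of the number of tensors and of how they are connected. For random matrix product states of bond dimension $\chi$ with a maximally entangled boundary, the exponent is of order $\chi^2$ at every chain length, which is optimal. It follows that, for losses that are Lipschitz in the input state, $N$ training states give generalization error $O(\sqrt{T\log T/(Np)})$. Arbitrary classical labels add only $O(1/\sqrt N)$. In unitary compiling at constant accuracy, $N\chi^2=\tilde O(T)$ ensures that every $T$-gate circuit that fits the data is close to the target on average. Conversely, on chains of at least logarithmic length, no distribution of bond dimension $\chi$ with maximally mixed mean improves on this by more than logarithmic factors.

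## I. Introduction

The amount of training data is one of the basic costs of quantum machine learning (QML). Caro et al. [1] proved that a model with $T$ trainable local gates, trained on $N$ examples, has generalization error $O(\sqrt{T\log T/N})$. Their bound holds for all data distributions, and at that level of generality it is tight [2].

In several central applications, however, the user chooses the distribution. This is so in unitary compiling, in learning dynamics, and in the search for error correcting codes. The compiling experiments in Ref. [1] show that the choice matters. The number of computational basis states needed for training grew with the number of qubits, while the number of Haar-random states did not. The authors observed that entangled inputs seemed to help and asked for distribution-specific bounds.

For Haar-random states there is a ready explanation. By Lévy's lemma, a Lipschitz function of an $n$-qubit Haar-random state fluctuates on the scale $2^{-n/2}$ [3], so one such state is as representative as $2^n$ ordinary samples. But these states can be neither prepared nor stored efficiently. The efficient substitutes are random tensor network states, such as random matrix product states (MPS) of bond dimension $\chi$. To our knowledge, the available versions of Lévy's lemma for them deteriorate with the number of tensors [4,5]. This matters because tensor networks are used precisely when $n$ is large and $\chi$ is moderate.

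In this work we prove a Lévy lemma with no such dependence. It covers every network of independent Haar-random isometries on qubit registers, in any geometry. The only quantity that enters is the number $p$ of entries of the smallest tensor. The state concentrates as if it were Haar-random in dimension $p$, although the ensemble may be very far from the Haar measure.

We then show that each such training state is worth of order $p$ ordinary examples. The result allows gate sharing, variable circuit structure and arbitrary non-trainable gates. For the MPS ensemble defined below, $p=2\chi^2$, so doubling the bond dimension divides the required amount of data by four.

Finally, we show that this rate is essentially the best possible. For any distribution of bond dimension $\chi$ with maximally mixed mean, on a chain of at least logarithmic length, $O(N\chi^2\log 2N)$ gates suffice to overfit. The threshold for generalization in unitary compiling is therefore
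$$N\chi^2\approx T,$$
up to logarithmic factors.

## II. Results

### A. Framework

All Hilbert spaces are registers of qubits. The letters $C$ and $c$ denote positive universal constants whose values may change between occurrences.

**Definition 1 (Ensembles with parameter $p$).**

(a) A *random network state* is $|\psi\rangle=(W\otimes I)|\Phi\rangle$, where
$$W=F_0(A_1\otimes I)F_1(A_2\otimes I)F_2\cdots(A_m\otimes I)F_m .\tag{1}$$
The tensors $A_j:\mathbb C^{a_j}\to\mathbb C^{b_j}$, with $b_j\ge2$, are independent Haar-random isometries. Unitaries ($a_j=b_j$) are allowed. The map $F_0$ is a fixed isometry, and $F_1,\dots,F_m$ are arbitrary fixed unitaries, which in particular specify the wiring. The state $\Phi$ is maximally entangled between the input register of $W$, which may be empty, and a copy of that register. We set $p=\min_j a_jb_j$.

(b) A *random circuit state* is obtained from an arbitrary fixed pure state by applying independent Haar-random unitaries on subsystems of dimensions $b_j\ge2$, interleaved with arbitrary fixed isometries. We set $p=\min_j b_j$.

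Case (b) permits any input and any ancillas. Case (a) gives a larger $p$, and it is the main subject of this paper.

Our principal example is the ensemble $\mathrm{MPS}(n,\chi)$, defined for $\chi=2^k$ and $n\ge\max\{2,2k+1\}$. Start with $k$ Bell pairs, and keep one half as the last $k$ qubits of the chain. Pass the other half through $n-2k$ Haar-random isometries $\mathbb C^\chi\to\mathbb C^\chi\otimes\mathbb C^2$, each of which emits one qubit. The outgoing bond becomes the first $k$ qubits. The resulting state has *bond dimension at most $\chi$*, meaning Schmidt rank at most $\chi$ across every cut of the chain. It can be prepared with $O(n\chi^2)$ two-qubit gates.

Some instances of Definition 1(a) are listed below. Dangling bonds count as part of the state.

| Ensemble | $p$ |
|---|---|
| Products of Haar-random qubits | $2$ |
| $\mathrm{MPS}(n,\chi)$ | $2\chi^2$ |
| Isometric trees of tensors with three legs of dimension $\chi$ | $\chi^3$ |
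| Square-lattice isometric networks [6], each tensor having two incoming bonds, two outgoing bonds and one qubit | $2\chi^4$ |
| Haar-random $n$-qubit states | $2^n$ |

We measure distances between states, and between $N$-tuples of states, by
$$d(\psi,\phi)=\min_{|\omega|=1}\|\psi-\omega\phi\|=\sqrt{2-2|\langle\psi|\phi\rangle|},\qquad d_N=\Big(\frac1N\sum_{i=1}^Nd(\psi_i,\phi_i)^2\Big)^{1/2}.$$

Following Ref. [1], a quantum machine learning model (QMLM) is a family of channels $\mathcal E_\alpha$. We allow at most $G$ architectures. Each has at most $T$ independently trainable two-qubit channels, each used at most $M$ times, together with arbitrary fixed channels. We abbreviate
$$\mathcal C=T\log(2MT)+\log G .$$
On the input $\psi$, the loss is
$$\ell(\alpha;\psi)=\operatorname{Tr}\big[O_\psi\,(\mathcal E_\alpha\otimes\mathrm{id})(\rho_\psi)\big],\qquad \|O_\psi\|\le1,\tag{2}$$
where $\rho_\psi$ is the state fed to the model and the observable $O_\psi$ contains the label. We call the loss *$\Lambda$-regular* if
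$$\|O_\psi-O_\phi\|+\|\rho_\psi-\rho_\phi\|_1\le\Lambda\, d(\psi,\phi).\tag{3}$$

For example, take $\rho_\psi=|\psi\rangle\langle\psi|$ and $O_\psi=I-U|\psi\rangle\langle\psi|U^\dagger$. This infidelity loss is 3-regular. It is the loss of unitary compiling and, with $U=I$, of autoencoders and variational error correction.

For independent training states $\psi_1,\dots,\psi_N$, the training, prediction and generalization errors are
$$\hat R(\alpha)=\frac1N\sum_i\ell(\alpha;\psi_i),\qquad R(\alpha)=\mathbb E_\psi\,\ell(\alpha;\psi),\qquad \operatorname{gen}(\alpha)=R(\alpha)-\hat R(\alpha).$$
As in Ref. [1], $N$ counts distinct examples and not measurement shots.

### B. Analytical results

We begin with the concentration inequality.

**Theorem 1 (Size-independent Lévy lemma).** *Let $\psi_1,\dots,\psi_N$ be independent samples from an ensemble with parameter $p$. Let $F(\psi_1,\dots,\psi_N)$ be real-valued and $L$-Lipschitz with respect to $d_N$. Then, with $C_0=816$ and for all real $\lambda$,*
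$$\log\mathbb E\,e^{\lambda(F-\mathbb EF)}\le\frac{C_0L^2\lambda^2}{4Np}.\tag{4}$$
*In particular, $\operatorname{Var}F\le C_0L^2/(2Np)$, and*
$$\Pr\big[\,|F-\mathbb EF|\ge\varepsilon\,\big]\le2\exp\Big(-\frac{Np\,\varepsilon^2}{C_0L^2}\Big).\tag{5}$$

The number of qubits, the number of tensors and the geometry do not appear. For instance, if $\psi\sim\mathrm{MPS}(n,\chi)$, then every observable with $\|O\|\le1$, however nonlocal, satisfies
$$\Pr\big[\,|\langle\psi|O|\psi\rangle-2^{-n}\operatorname{Tr}O|\ge\varepsilon\,\big]\le2e^{-\chi^2\varepsilon^2/1632}.$$
The order $\chi^2$ is optimal, because the expectation value of $Z$ on the first qubit has variance at least $1/(4\chi^2)$ (Appendix C.5).

Our first generalization bound replaces $N$ by $Np$.

**Theorem 2 (Regular losses).** *Let the training states come from an ensemble with parameter $p$, and let the loss be $\Lambda$-regular. With probability at least $1-\delta$,*
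$$\sup_\alpha|\operatorname{gen}(\alpha)|\le C\Lambda\sqrt{\frac{\mathcal C+\log(2/\delta)}{Np}} .\tag{6}$$

The bound is meaningful for a single training state as soon as $p\gg\Lambda^2\mathcal C$.

**Remark 1.** Theorem 1 also applies to models with exponentially many trainable gates, provided training extracts little information from the data. Suppose the trained model is determined by $\beta$ bits, such as measurement outcomes, together with randomness independent of the data. For a $\Lambda$-regular loss, a union bound in Eq. (5) gives Eq. (6) for the trained model, with $\mathcal C$ replaced by $\beta$.

Classification labels are usually discontinuous in the input and may be noisy, so Eq. (3) fails for them. The term that depends on the model size still gains the full factor $p$.

**Theorem 3 (Arbitrary classical labels).** *Let the examples $(\psi_i,y_i)$ be i.i.d. from any distribution whose input marginal is an ensemble with parameter $p$. Let the model predict $f_\alpha(\psi)=\operatorname{Tr}[O\,\mathcal E_\alpha(|\psi\rangle\langle\psi|)]$ for a fixed observable with $\|O\|\le1$. Let the loss be $\varphi(f_\alpha(\psi),y)\in[0,1]$, where $\varphi$ is 1-Lipschitz in its first argument. With probability at least $1-\delta$,*
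$$\sup_\alpha\operatorname{gen}(\alpha)\le C\left(\sqrt{\frac{\mathcal C}{Np}}+\sqrt{\frac{\log(2/\delta)}{N}}\right).\tag{7}$$

Thus, when $p\ge\mathcal C$, a constant number of labelled states suffices for constant generalization error.

For MPS data and $T\le\chi^2$, the rate in Theorem 2 is attained up to a factor $\sqrt{\log 2T}$.

**Theorem 4 (The rate is attained).** *For $1\le T\le\chi^2$ there is a fixed-architecture QMLM with at most $T$ gates and a 2-regular loss such that, for every $N$, training data from $\mathrm{MPS}(n,\chi)$ satisfy*
$$\mathbb E\sup_\alpha\operatorname{gen}(\alpha)\ge c\sqrt{\frac{T}{N\chi^2}} .$$

### C. Unitary compiling

In compiling, one trains a circuit $V$ to imitate a target $U$ using the loss $\ell(V;\psi)=1-|\langle\psi|U^\dagger V|\psi\rangle|^2$. The quantity of interest is the process infidelity
$$\operatorname{err}(V)=1-\big|2^{-n}\operatorname{Tr}(U^\dagger V)\big|^2,$$
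which does not refer to the training distribution. Here we obtain a faster rate in the accuracy.

**Theorem 5 (Compiling from MPS data).** *Let $U$ be any $n$-qubit unitary, and let $\varepsilon,\delta\in(0,1)$. Draw $N$ training states from $\mathrm{MPS}(n,\chi)$, where*
$$N\chi^2\ge\frac C\varepsilon\Big(T\log\frac{nT}{\varepsilon}+\log\frac1\delta\Big).\tag{8}$$
*With probability at least $1-\delta$, every circuit $V$ of at most $T$ two-qubit gates satisfies*
$$\operatorname{err}(V)\le3\hat R(V)+\varepsilon .\tag{9}$$

One might hope that a cleverer distribution achieves more with the same entanglement. Our last result excludes this.

**Theorem 6 (Entanglement is necessary).** *Consider any distribution on $n$-qubit pure states of bond dimension at most $\chi=2^k$ whose mean is maximally mixed. Let $0<\eta\le1/10$ and $n\ge k+2\log_2(2N/\eta)+3$. Let $U$ be a circuit of $T_0$ gates. To each training set of size $N$ one can assign a circuit $V$ of at most*
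$$T_0+CN\chi^2\log(N/\eta)$$
*two-qubit gates such that $\mathbb E\,\hat R(V)\le\eta^2$, while $\operatorname{err}(V)\ge R(V)\ge1/2$ always.*

To compare the two theorems, take $\eta=\varepsilon=1/10$ and $T_0\le T/2$. If $N\chi^2\log(2N)\le cT$, Markov's inequality shows that Eq. (9) fails with probability at least $9/10$. In particular, let $N=1$, and suppose the chain is long enough for both theorems to apply. Then the bond dimension required for Eq. (9) satisfies
$$\log_2\chi=\tfrac12\log_2T+O\big(\log\log(8nT)\big).$$

## III. Discussion

### A. Impact on applications

Theorem 5 interpolates between random product states, for which it asks for $\tilde O(T)$ examples, and highly entangled states, for which it asks for one. For polynomial $T$, the second regime is reached at polynomial bond dimension. The benefit observed for Haar-random inputs in Ref. [1] is therefore available, asymptotically, from efficiently preparable states. By Theorem 2, the same holds for noisy models, autoencoders and error correcting codes trained with a fidelity loss.

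The saving is in the number of distinct examples. Preparing the whole training set still takes $O(nN\chi^2)$ gates, and we do not claim a reduction in measurement shots.

Ref. [1] also reports successful compiling of the quantum Fourier transform from two MPS of bond dimension two, starting near the solution. Our upper bounds do not explain that experiment. Theorem 6 indicates that an explanation has to use the ansatz or the optimization, and cannot rest on the gate count alone.

### B. Related work

Earlier refinements of QML generalization bounds use information-theoretic quantities [7], the quantum Fisher information [8], or norms of the trained parameters [9]. Entanglement with a reference system was studied in Refs. [10,11]. Our bounds instead use entanglement within the input, and they are matched by a converse for all distributions of the same bond dimension and mean. Appendix A gives a fuller comparison, including prior work on random tensor networks.

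### C. Outlook

We have not optimized the constants, and they are too large for quantitative predictions on a few qubits. Our proof uses the independence of the tensors and the fact that they are isometries. It leaves open translation-invariant MPS and normalized networks with Gaussian entries. It would also be useful to know whether the square-root rate of Theorem 2 remains tight when $\chi^2\ll T\ll N\chi^2$.

## IV. Methods

All our upper bounds come from a transportation inequality. It says that biasing the tensors by a small amount of relative entropy moves the state only slightly. We write $\mathrm{KL}$ for the classical relative entropy.

**Theorem 7 (Mother theorem).** *Let $P$ be the joint law of all Haar-random tensors in $N$ independent samples from an ensemble with parameter $p$. Let $Q$ be any other law for these tensors. There is a coupling of $P$ and $Q$ under which the resulting states $\psi_i$ and $\psi_i'$ satisfy*
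$$\sum_{i=1}^N\mathbb E\,d(\psi_i,\psi_i')^2\le\frac{C_0}{p}\,\mathrm{KL}(Q\|P).\tag{10}$$

We outline the proof for random networks. Following Marton and Talagrand [12,13], we couple the tensors one at a time. Coupling tensor $j$ introduces an error $s_j$, and the relative entropy controls $\sum_js_j^2$. The triangle inequality would bound the final distance by $\sum_js_j$, which loses a factor $\sqrt m$. The task is to show that the errors add in squares.

We proceed from the output of the network towards its input. Along the way we follow the overlap operator $K$ between the two partial networks. Its normalized trace $\tau(K)$ starts at $1$ and ends at $\langle\psi|\psi'\rangle$.

An error at a tensor can reduce $|\tau(K)|$ to first order only through the part of $K$ that acts nontrivially on the legs of that tensor. A Haar-random isometry that at least doubles the dimension removes, on average, at least half of the squared norm of this same part. The two effects are balanced by the potential
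$$\Psi(K)=|\tau(K)|-\tfrac14\,\tau(K^\dagger K),\tag{11}$$
which loses only $O(s_j^2)$ in each step. A unitary tensor does not shrink $K$. In that case we remove the first-order term by using the invariance of the Haar measure.

Theorem 1 follows from Theorem 7 by the duality argument of Bobkov and Götze [14]. Theorems 2, 3 and 5 then follow from the covering number bounds of Ref. [1].

---

# Supplementary Information

## Appendix A. Related work

### 1. Concentration for random tensor networks

The closest earlier result is that of Garnerone, de Oliveira and Zanardi [4]. They applied concentration on the unitary group to local observables of random MPS, with a bound that requires $\chi$ to grow faster than $n^2$. Ref. [5] treats reduced states of translation-invariant MPS, again with $\chi$ growing with $n$. Theorem 1 requires independent tensors, but it covers all Lipschitz functions and imposes no growth of $\chi$ with $n$.

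Moments of random MPS were computed in Refs. [15,16]. For polynomial functions, large deviation bounds also follow from approximate design properties [17], which are known for networks of large Haar-random gates [18]. The design errors in these results grow with the system size, and they do not control general Lipschitz functions.

Sequential coupling is due to Marton and Talagrand [12,13]. Absorbing a discrepancy into a Haar-random gate, as we do for unitary tensors, resembles Oliveira's coupling for Kac's walk [19]. The new step is the estimate for the potential in Eq. (11). It handles isometries, and it is responsible for the exponent $\chi^2$, where Definition 1(b) would give only $\chi$.

### 2. Entanglement in training data

Ref. [10] showed that a reference system of Schmidt rank $r$ lowers the no-free-lunch threshold for learning an *arbitrary* unitary to about $2^n/r$ examples. Ref. [11] studies both this setting and the number of copies needed to learn unitaries of bounded gate complexity. Our trade-off concerns models with $T$ gates, needs no system beyond the one on which the target acts, and is quadratic in the Schmidt rank. The comparison of $R$ with $\operatorname{err}$ in Appendix D.1 is a form of the equivalence of locally scrambled ensembles in Ref. [20].

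## Appendix B. Auxiliary lemmata

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For possibly rectangular operators with a common domain of dimension $r$, we set
$$\langle X,Y\rangle=\tfrac1r\operatorname{Tr}(X^\dagger Y),\qquad |X|_2=\langle X,X\rangle^{1/2}.$$
For square $X$ we write $\tau(X)=\langle I,X\rangle$. We have $|BXB'|_2\le\|B\|\,|X|_2\,\|B'\|$ whenever $B'$ is square.

### 1. Probability and learning theory

**Lemma B.1 (One tensor).** *Let $\mu$ be the Haar measure on isometries $\mathbb C^a\to\mathbb C^b$, and let $\nu$ be any law on such isometries. There is a coupling of $A\sim\mu$ and $A'\sim\nu$ with*
$$\mathbb E\|A-A'\|_F^2\le\frac{12}{b}\,\mathrm{KL}(\nu\|\mu).$$

*Proof.* The Haar measure on $U(b)$, with the Hilbert–Schmidt metric, satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le\frac{12}b\,\mathbb E|\nabla f|^2$ [21, Theorem 15]. By the Otto–Villani theorem [22], the claim holds for $a=b$ with the geodesic distance, which dominates the Frobenius distance.

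For $a<b$, lift $\nu$ to $U(b)$ by evaluating its density on the first $a$ columns. This preserves the relative entropy. Couple on $U(b)$ and discard the other columns. ∎

**Lemma B.2 (Dudley's inequality** [23, Theorems 8.1.3 and 8.1.6]**).** *Let $(X_t)$ be a continuous centered process on a totally bounded metric space with metric $\varrho$, diameter at most 2 and covering numbers $\mathcal N(\varepsilon)$. Suppose that $\log\mathbb Ee^{\lambda(X_t-X_{t'})}\le\lambda^2\kappa^2\varrho(t,t')^2$ for all $t,t',\lambda$. Put $\mathcal I=\int_0^2\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$. Then $\sup_{t,t'}|X_t-X_{t'}|$ has expectation at most $C\kappa\mathcal I$. With probability at least $1-\delta$, it is at most $C\kappa(\mathcal I+\sqrt{\log(2/\delta)})$.*

### 2. Quantum information

**Lemma B.3 (Covering numbers** [1, Appendix C.1]**).** *Let $0<\varepsilon\le1$. The channels of one QMLM architecture have a diamond-norm $\varepsilon$-net of size at most $(6MT/\varepsilon)^{512T}$. The two-qubit unitaries have an operator-norm $\varepsilon$-net of size at most $(6/\varepsilon)^{32}$.*

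**Lemma B.4 (Synthesis** [24,25]**).** *A fixed architecture of $O(4^h)$ two-qubit gates implements every $h$-qubit unitary. A Pauli gate with $q$ controls can be implemented with $O(q)$ two-qubit gates, given one further qubit in an arbitrary state.*

**Lemma B.5 (Haar moments).** *Let $A:\mathbb C^a\to\mathbb C^b$ be a Haar-random isometry, extended by the identity on $\mathbb C^e$. Let $Y$ act on $\mathbb C^b\otimes\mathbb C^e$ and have zero partial trace over $\mathbb C^b$. Then*
$$\mathbb E\,A^\dagger YA=0,\qquad\mathbb E\,|Y^\dagger A|_2^2=|Y|_2^2,\qquad\mathbb E\,|A^\dagger YA|_2^2\le\frac ab\,|Y|_2^2 .$$

*Proof.* For $X$ on $\mathbb C^b$ we have $\mathbb EA^\dagger XA=\operatorname{Tr}(X)I/b$, which gives the first identity. The projector $\Pi=AA^\dagger$ has mean $(a/b)I$, which gives the second.

By unitary covariance, $\mathbb E\,\Pi X\Pi=uX+v\operatorname{Tr}(X)I$ for some numbers $u,v$. Setting $X=I$ gives $u+bv=a/b$. Taking the trace of the superoperator gives $b^2u+bv=a^2$. Hence $u=\frac{a(ab-1)}{b(b^2-1)}$. The partial trace of $Y$ vanishes, so
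$$\mathbb E|A^\dagger YA|_2^2=\frac{\mathbb E\operatorname{Tr}(\Pi Y^\dagger\Pi Y)}{ae}=\frac{ub}{a}|Y|_2^2=\frac{ab-1}{b^2-1}|Y|_2^2\le\frac ab|Y|_2^2.\qquad∎$$

## Appendix C. Analytical results: details and proofs

### 1. One step of the coupling

Recall that $\Psi(K)=|\tau(K)|-\frac14|K|_2^2$.

**Lemma C.1.** *Let $K$ act on $\mathbb C^b\otimes\mathbb C^e$ with $\|K\|\le1$, and suppose that $b=a$ or $b\ge2a$. There is a unitary $\Theta$ on $\mathbb C^b$, depending only on $K$ and the dimensions, with the following property. Let $(\tilde A,A')$ be any random pair of isometries $\mathbb C^a\to\mathbb C^b$ such that $\tilde A$ is Haar-random. Put*
$$A=\Theta\tilde A,\qquad K^+=(A\otimes I)^\dagger K(A'\otimes I),\qquad s^2=\tfrac1a\,\mathbb E\|\tilde A-A'\|_F^2 .$$
*Then $\mathbb E\,\Psi(K^+)\ge\Psi(K)-17s^2$.*

*Proof.* We omit identity factors.

**Case $b=a$.** Take a polar decomposition $\frac1e\operatorname{Tr}_{\mathbb C^e}K=\Theta B$, with $\Theta$ unitary and $0\le B\le I$. Then $\tau(B)\ge|\tau(K)|$. With the unitary $\Omega=A'\tilde A^\dagger$ we have $\tau(K^+)=\tau(B\Omega)$. Therefore
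$$\operatorname{Re}\tau(K^+)=\tau(B)-\tfrac12\tau\big(B(I-\Omega)^\dagger(I-\Omega)\big)\ge|\tau(K)|-\tfrac12|\tilde A-A'|_2^2 .$$
Since $|K^+|_2=|K|_2$, we obtain $\mathbb E\Psi(K^+)\ge\Psi(K)-s^2/2$.

**Case $b\ge2a$.** Take $\Theta=I$, and put $\Delta=A'-A$, so that $\mathbb E|\Delta|_2^2=s^2$. Decompose
$$K=I\otimes\bar K+Y,\qquad\bar K=\tfrac1b\operatorname{Tr}_{\mathbb C^b}K,\qquad y=|Y|_2 .$$
Then $\|\bar K\|\le1$, $\|Y\|\le2$ and $|K|_2^2=|\bar K|_2^2+y^2$. Lemma B.5 applies to $Y$. Together with Cauchy–Schwarz, it gives
$$\mathbb E\big[\,|Y^\dagger A|_2\,|\Delta|_2\,\big]\le ys .\tag{12}$$
We expand
$$K^+=J+A^\dagger YA+A^\dagger Y\Delta,\qquad J=(A^\dagger A')\otimes\bar K .\tag{13}$$

*The trace.* Choose a phase $\omega$ with $\omega\tau(K)=|\tau(K)|$. Since $\operatorname{Re}\tau(A^\dagger A')=1-\frac12|\Delta|_2^2$ and $\tau(\bar K)=\tau(K)$,
$$\operatorname{Re}\omega\tau(J)\ge|\tau(K)|-\tfrac12|\Delta|_2^2 .$$
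The second term of Eq. (13) has mean zero. The third has normalized trace $\langle Y^\dagger A,\Delta\rangle$. By Eq. (12),
$$\mathbb E|\tau(K^+)|\ge|\tau(K)|-\tfrac12s^2-ys .\tag{14}$$

*The norm.* Put $H=A^\dagger YA+A^\dagger Y\Delta$, so that $K^+=J+H$. We have
$$\|J\|\le1,\qquad|J|_2\le|\bar K|_2,\qquad|J-I\otimes\bar K|_2\le|\Delta|_2 .$$
Split the cross term as
$$\langle J,H\rangle=\langle I\otimes\bar K,\,A^\dagger YA\rangle+\langle J-I\otimes\bar K,\,A^\dagger YA\rangle+\langle Y^\dagger AJ,\,\Delta\rangle .$$
The first summand has mean zero. Each of the other two has modulus at most $|Y^\dagger A|_2|\Delta|_2$; for the middle one, use $|A^\dagger YA|_2=|A^\dagger Y^\dagger A|_2\le|Y^\dagger A|_2$. Thus Eq. (12) gives $2\,\mathbb E\operatorname{Re}\langle J,H\rangle\le4ys$.

Next, $|A^\dagger Y\Delta|_2\le2|\Delta|_2$. Minkowski's inequality and Lemma B.5, with $a/b\le1/2$, give
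$$\mathbb E|H|_2^2\le\big(y/\sqrt2+2s\big)^2\le\tfrac12y^2+3ys+4s^2 .$$
Adding the three contributions to $|K^+|_2^2$,
$$\mathbb E|K^+|_2^2\le|K|_2^2-\tfrac12y^2+7ys+4s^2 .\tag{15}$$

Finally, Eqs. (14) and (15) yield
$$\mathbb E\Psi(K^+)-\Psi(K)\ge\tfrac18y^2-\tfrac{11}4ys-\tfrac32s^2=\tfrac18(y-11s)^2-\tfrac{133}8s^2\ge-17s^2.\qquad∎$$

### 2. Proof of the mother theorem

We may assume that $\mathrm{KL}(Q\|P)<\infty$. We first take $N=1$.

**Random networks.** Let $W_j$ be the product in Eq. (1) truncated after $F_j$. Define $W_j'$ in the same way from the primed tensors, and put $K_j=W_j^\dagger W_j'$. Then $K_0=I$, $\|K_j\|\le1$, and
$$K_j=F_j^\dagger(A_j\otimes I)^\dagger K_{j-1}(A_j'\otimes I)F_j,\qquad\tau(K_m)=\langle\psi|\psi'\rangle .$$

We construct the coupling for $j=1,\dots,m$ in turn. Let $Q_j$ be the conditional law of the $j$th tensor under $Q$, given $A_1',\dots,A_{j-1}'$. Let $h_j$ be its relative entropy with respect to the Haar measure. Conditionally on everything drawn so far, draw $(\tilde A_j,A_j')$ from an optimal coupling of the Haar measure and $Q_j$ for the squared Frobenius cost. Set $A_j=\Theta_j\tilde A_j$, where $\Theta_j$ is given by Lemma C.1 for $K_{j-1}$. That lemma applies because all dimensions are powers of two. The optimal couplings [26, Corollary 5.22] and the polar decompositions can be chosen measurably.

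The unitary $\Theta_j$ is determined by the past, so $A_j$ is Haar-random conditionally on the past. Hence $(A_j)_j$ has law $P$. By construction, $(A_j')_j$ has law $Q$.

Conjugation by $F_j$ preserves $\Psi$. Lemmas B.1 and C.1 therefore give
$$\mathbb E\Psi(K_j)\ge\mathbb E\Psi(K_{j-1})-\frac{17\cdot12}{a_jb_j}\,\mathbb Eh_j .$$
By the chain rule, $\sum_j\mathbb Eh_j=\mathrm{KL}(Q\|P)$. Since $\Psi(I)=3/4$, summing over $j$ gives
$$\tfrac34-\mathbb E\Psi(K_m)\le\frac{204}p\,\mathrm{KL}(Q\|P).$$
Put $t=|\tau(K_m)|\le1$. Since $|K_m|_2\ge t$,
$$\tfrac34-\Psi(K_m)\ge\tfrac14(1-t)(3-t)\ge\tfrac12(1-t)=\tfrac14\,d(\psi,\psi')^2 .$$
This proves Eq. (10) with $C_0=816$.

**Random circuits.** Here we couple the gates in the order in which they are applied. Fixed isometries preserve $d$. Let $\phi,\phi'$ be the two states just before a random gate of dimension $b$. Trace $|\phi'\rangle\langle\phi|$ over all other qubits, and write the result as $B\Theta$, with $\Theta$ unitary and $0\le B\le I$. Then $\operatorname{Tr}B\ge|\langle\phi|\phi'\rangle|$.

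Draw $(\tilde A,A')$ as above, and set $A=\tilde A\Theta$. The overlap after the gate is $\operatorname{Tr}(\tilde A^\dagger A'B)$. Its real part is at least $\operatorname{Tr}B-\frac12\|\tilde A-A'\|_F^2$. Thus $d^2$ increases by at most $\|\tilde A-A'\|_F^2$. Lemma B.1 and the chain rule give $\mathbb E\,d(\psi,\psi')^2\le12\,\mathrm{KL}(Q\|P)/p$.

**Several samples.** Treat the $N$ samples in succession, and include the primed tensors of earlier samples in the conditioning. The bound on $\mathbb E\,d(\psi_i,\psi_i')^2$ involves only the conditional relative entropies of the tensors in sample $i$. Over all samples, their expectations sum to $\mathrm{KL}(Q\|P)$. ∎

### 3. Proof of Theorem 1

Let $Q$ have density proportional to $e^{\lambda F}$ with respect to $P$, and put $h=\mathrm{KL}(Q\|P)$. Theorem 7 and Cauchy–Schwarz give $|\mathbb E_QF-\mathbb E_PF|\le L\sqrt{C_0h/(Np)}$. Hence
$$\log\mathbb E_Pe^{\lambda(F-\mathbb E_PF)}=\lambda(\mathbb E_QF-\mathbb E_PF)-h\le|\lambda|L\sqrt{\frac{C_0h}{Np}}-h\le\frac{C_0L^2\lambda^2}{4Np}.$$
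Expanding at $\lambda=0$ gives the variance bound. Chernoff's bound gives Eq. (5). ∎

### 4. Proofs of Theorems 2 and 3

For a Hermiticity-preserving map $\mathcal D$, put $g_{\mathcal D}(\psi)=\operatorname{Tr}[O_\psi(\mathcal D\otimes\mathrm{id})(\rho_\psi)]$. By Eq. (3), this function is $\Lambda\|\mathcal D\|_\diamond$-Lipschitz. For fixed signs $\sigma_i\in\{\pm1\}$, define the centered process
$$X_{\mathcal D}=\frac1N\sum_i\sigma_i\big(g_{\mathcal D}(\psi_i)-\mathbb Eg_{\mathcal D}\big).$$
We index it by the channels of the model together with the zero map, for which $X_0=0$.

The process is linear in $\mathcal D$. By Theorem 1, it satisfies the hypothesis of Lemma B.2 for the diamond distance, with $\kappa=C\Lambda/\sqrt{Np}$. By Lemma B.3, $\mathcal N(\varepsilon)\le1+G(6MT/\varepsilon)^{512T}$ for $\varepsilon\le1$, so $\mathcal I\le C\sqrt{\mathcal C}$. Taking all signs equal proves Theorem 2. For arbitrary signs we also obtain
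$$\mathbb E\sup_\alpha|X_{\mathcal E_\alpha}|\le C\Lambda\sqrt{\frac{\mathcal C}{Np}} .\tag{16}$$

For Theorem 3, let the signs be uniformly random. The Rademacher bound and the contraction lemma [27, Theorem 3.3 and Lemma 5.7] show that, with probability at least $1-\delta$,
$$\sup_\alpha\operatorname{gen}(\alpha)\le2\,\mathbb E\sup_\alpha\frac1N\sum_i\sigma_if_\alpha(\psi_i)+\sqrt{\frac{\log(1/\delta)}{2N}} .$$
The labels no longer appear on the right. Write $f_\alpha=(f_\alpha-\mathbb Ef_\alpha)+\mathbb Ef_\alpha$. The first part is bounded by Eq. (16) with $\Lambda=2$, applied conditionally on the signs. Since $|\mathbb Ef_\alpha|\le1$, the second part contributes at most $\mathbb E|\sum_i\sigma_i|/N\le N^{-1/2}$ to the expectation. ∎

### 5. Proof of Theorem 4

For $\psi\sim\mathrm{MPS}(n,\chi)$, the first $k+1$ qubits are the output of the isometry $A_1$. Their reduced state $\rho$ has rank at most $\chi$, and its law is invariant under $U(2\chi)$. All non-identity Pauli expectation values on these qubits therefore have mean zero and a common variance $v$. Their squares sum to $2\chi\operatorname{Tr}\rho^2-1\ge1$. Hence $v\ge1/(4\chi^2)$.

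By Lemma B.4, there is $1\le h\le k+1$ with $D:=2^h\ge c\sqrt T$ such that one architecture of at most $T$ gates implements every unitary $V$ on the first $h$ qubits. Take the loss $\langle\psi|V^\dagger Z_1V|\psi\rangle$. Let $\hat\rho$ be the empirical mean of the reduced states on these $h$ qubits, and put $X=I/D-\hat\rho$. Then $\operatorname{gen}(V)=\operatorname{Tr}(V^\dagger Z_1VX)$.

Let $x_j$ be the eigenvalues of $X$, and let $\bar x$ be their median. Since $\operatorname{Tr}X=0$, we have $D|\bar x|\le\sum_j|x_j-\bar x|$. Consequently,
$$\sup_V\operatorname{gen}(V)=\sum_j|x_j-\bar x|\ge\tfrac12\|X\|_1 .\tag{17}$$

Write $\zeta=(N\chi^2)^{-1/2}$. The Pauli expansion gives
$$\mathbb E\operatorname{Tr}X^2=\frac{(D^2-1)v}{DN}\ge\frac3{16}D\zeta^2 .\tag{18}$$

To bound the fourth moment, consider $F_u=\langle u|\hat\rho|u\rangle^{1/2}$ for a unit vector $u\in\mathbb C^D$. This function is 1-Lipschitz with respect to $d_N$, and $\mathbb EF_u^2=1/D$. The variance bound in Theorem 1 gives $|\mathbb EF_u-D^{-1/2}|\le C\zeta$.

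Let $\xi$ be the maximum of $|F_u-D^{-1/2}|$ over a $1/4$-net of the unit sphere of size at most $9^{2D}$. Eq. (5) and a union bound give $(\mathbb E\xi^8)^{1/8}\le C\sqrt D\,\zeta$. The net property gives $\|X\|\le2(2\xi/\sqrt D+\xi^2)$. Since $D\zeta\le2$, it follows that $\mathbb E\|X\|^4\le C\zeta^4$, and hence $\mathbb E\operatorname{Tr}X^4\le CD\zeta^4$.

By Hölder's inequality and Eq. (18),
$$\mathbb E\|X\|_1\ge\frac{(\mathbb E\operatorname{Tr}X^2)^{3/2}}{(\mathbb E\operatorname{Tr}X^4)^{1/2}}\ge cD\zeta .$$
Together with Eq. (17), this proves the theorem. ∎

## Appendix D. Application to unitary compiling

### 1. Proof of Theorem 5

**From prediction error to process infidelity.** The ensemble $\mathrm{MPS}(n,\chi)$ is invariant under single-qubit unitaries. On the first $n-k$ qubits this follows from left invariance of the tensors. On the last $k$ qubits, move the unitary through the Bell pairs and use right invariance of $A_m$.

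Invariance under Pauli operators shows that the expectation values of distinct Pauli strings have a product of mean zero. Moreover, every non-identity string $\sigma$ has $\mathbb E\langle\sigma\rangle_\psi^2\le1/3$. Indeed, varying one of its non-identity factors gives three anticommuting strings with the same second moment, and their squared expectation values sum to at most one.

Expand $U^\dagger V=\sum_\sigma w_\sigma\sigma$, where $\sum_\sigma|w_\sigma|^2=1$. Then
$$R(V)=\sum_{\sigma\ne I}|w_\sigma|^2\big(1-\mathbb E\langle\sigma\rangle_\psi^2\big)\ge\tfrac23\operatorname{err}(V).\tag{19}$$

**From training error to prediction error.** The quantity $\sqrt{\ell(V;\psi)}$ is half the trace norm of the difference between the two output states. It is therefore 2-Lipschitz in $\psi$, and 1-Lipschitz in $V$ for the operator norm. By Minkowski's inequality, $F_V=\hat R(V)^{1/2}$ is 2-Lipschitz with respect to $d_N$. Since $\mathbb EF_V^2=R(V)$, the variance bound gives
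$$\mathbb EF_V\ge\sqrt{R(V)}-\sqrt{2C_0/(Np)} .$$

By Lemma B.3, circuits of at most $T$ gates have an operator-norm $\gamma$-net $\mathcal V$ of size at most $n^{2T}(6T/\gamma)^{32T}$. Apply Eq. (5) to each net point, and then pass to arbitrary $V$. With probability at least $1-\delta$, all $V$ satisfy
$$\sqrt{R(V)}\le\sqrt{\hat R(V)}+2\gamma+C\sqrt{\frac{\log(2|\mathcal V|/\delta)}{N\chi^2}} .$$
Choose $\gamma=\sqrt\varepsilon/10$. Under Eq. (8), the last two terms sum to at most $\sqrt{\varepsilon/3}$. Thus $R(V)\le2\hat R(V)+2\varepsilon/3$, and Eq. (19) gives Eq. (9). ∎

### 2. Proof of Theorem 6

We build a circuit that recognizes the training states from a short initial segment of the chain, and applies a Pauli error to almost everything else. Put $q=\lceil2\log_2(2N/\eta)\rceil$. Then $2N2^{-q/2}\le\eta$ and $n\ge q+k+2$.

**Recognizing one state.** We use the sequential disentangling procedure of Ref. [28]. The reduced state of $\psi_i$ on qubits $1,\dots,k+1$ has rank at most $2^k$. A unitary on these qubits therefore puts qubit 1 in the state $|0\rangle$. It does not change the Schmidt rank across later cuts, so we can repeat the step on qubits $2,\dots,k+2$, and so on.

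After $q$ steps we obtain a circuit $S_i$ on the first $q+k$ qubits. By Lemma B.4, it has $O(q\chi^2)$ gates. The projector
$$\Pi_i=S_i^\dagger\big(|0^q\rangle\langle0^q|\otimes I\big)S_i$$
satisfies $\Pi_i\psi_i=\psi_i$ and $\tau(\Pi_i)=2^{-q}$. Since the mean state is maximally mixed, a sample $\psi$ independent of $\psi_i$ has
$$\mathbb E_\psi\|\Pi_i\psi\|^2=2^{-q}.\tag{20}$$

**The circuit.** At least one of the three Pauli operators on qubit $n$ has $\mathbb E\langle\sigma\rangle_\psi^2\le1/3$. Fix such a $\sigma$, and note that it commutes with every $\Pi_i$. Define
$$\Gamma_i=I-\Pi_i+\sigma\Pi_i,\qquad\Gamma=\sigma\,\Gamma_N\cdots\Gamma_1,\qquad V=U\Gamma .$$
Each $\Gamma_i$ is a Pauli gate with $q$ controls, conjugated by $S_i$. Qubit $n-1$ serves as the extra qubit in Lemma B.4. Hence $V$ has $T_0+O(Nq\chi^2)$ gates.

**Training error.** We have $\Gamma_i\psi_i=\sigma\psi_i$. For $j\ne i$, the unitary $\Gamma_j$ moves each of $\psi_i$ and $\sigma\psi_i$ by at most $2\|\Pi_j\psi_i\|$. Telescoping gives
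$$\|\Gamma\psi_i-\psi_i\|\le2\sum_{j\ne i}\|\Pi_j\psi_i\| .$$
By Eq. (20) and Minkowski's inequality, the right side has second moment at most $\eta^2$. Since $\ell(V;\psi_i)\le\|\Gamma\psi_i-\psi_i\|^2$, we obtain $\mathbb E\hat R(V)\le\eta^2$.

**Prediction error.** Fix the training set and draw a fresh $\psi$. The same telescoping gives $\mathbb E\|\Gamma\psi-\sigma\psi\|^2\le\eta^2$. Therefore
$$R(V)=1-\mathbb E|\langle\psi|\Gamma|\psi\rangle|^2\ge1-\big(3^{-1/2}+\eta\big)^2\ge\tfrac12 .$$
Finally, $\tau(\Gamma)=\mathbb E\langle\psi|\Gamma|\psi\rangle$, so Jensen's inequality gives $\operatorname{err}(V)\ge R(V)$. ∎
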